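# In-Trajectory Inverse Reinforcement Learning: Bounded Local Regret With One Update per Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

In-trajectory inverse reinforcement learning (IRL) fits a reward function and a policy to an expert trajectory that is still being generated. Liu and Zhu proved a local regret bound of $O(\sqrt T\log T)$ for this problem, with discounted losses and ergodic data. We give a single-loop algorithm whose local regret is $O(1)$, even under a stricter criterion that does not discount the losses. The bound holds on every trajectory if the reward has a Hölder continuous Hessian. Without that condition, it still holds on every trajectory for discounted losses, and in expectation for undiscounted losses and an ergodic expert. With neither condition, the optimal undiscounted rate for one gradient query per round is $\Theta(\log T)$. For a sliding window of length $W\le T$ and a Lipschitz Hessian, our local regret is $O(1+T/W^{12/11})$, compared with the existing single-loop rate $O(T/W)$.

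## 1 Introduction

IRL explains an expert's behavior by a reward function and a policy that is optimal for it. Most methods start from complete demonstrations [2, 3]. Liu and Zhu [1] introduced in-trajectory IRL, in which one state-action pair arrives per round and the learner must respond before the next one. Their algorithm, MERIT-IRL, makes one policy update and one reward update per round. Their main theorem bounds its expected local regret by $O(\sqrt T+\log T+\sqrt T\log T)$.

Results for general online non-convex optimization [5, 6, 7] suggest that $\log T$ is the best rate for undiscounted losses. Their single-loop bounds grow with the total variation of the objective, and a running average of $T$ losses can have variation of order $\log T$. We show that in-trajectory IRL admits bounded local regret despite this variation.

**Contribution statement.** We work with a normalized local regret that dominates the criterion of [1] and also covers undiscounted and windowed losses. Our contributions are threefold.

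First, suppose the reward has a $\nu$-Hölder Hessian, and let $\kappa=\nu/(5\nu+6)$. On every trajectory, our algorithm has local regret $O(1)$ without a window and $O(1+T/W^{1+\kappa})$ with one (Theorem 1). It also has a guarantee at each individual round, so the trajectory may end at any time.

Second, under the smoothness assumption of [1] alone, the local regret is $O(1)$ for the discounted losses of [1], with no ergodicity. For undiscounted losses and an ergodic expert it is $O(\log(2d\tau))$, where $d$ is the parameter dimension and $\tau$ is a mixing constant (Theorem 2). A lower bound shows that the two extra conditions cannot both be dropped (Proposition 2).

Third, the algorithm can be run with one soft policy evaluation per round and no rollouts. MERIT-IRL makes the same call in every round. This version has bounded local regret at the price of a factor $O(d)$ (Corollary 1).

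## 2 Related works

Hazan, Singh and Zhang [4] introduced local regret and obtained $O(T/W^2)$ using an inner optimization loop. Guan, Zhou and Liang [5, 6] studied one oracle call per round and showed that online gradient descent is optimal in their models for smooth losses. For online bi-level problems, Jia, Wang and Chen [7] prove a bound linear in the function variation, and a single-loop bound $O(T/W)$ for their window-averaged regret. These are the strongest applicable rates we know. They correspond to $O(\log T)$ for running averages. Theorem 1 improves on them by using Hessian continuity and the structure of IRL, and Theorem 2(b) does so by using ergodicity.

Zeng et al. [2] analyze single-loop maximum likelihood IRL offline. Schlaginhaufen and Kamgarpour [8] prove fast statistical rates for IRL, which is a different question from local regret. Appendix A credits the techniques that we borrow.

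## 3 Problem Formulation

Consider a Markov decision process with standard Borel state and action spaces $\mathcal S,\mathcal A$, transition kernel $P$, and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. Integrals over $\mathcal A$ use a finite reference measure. The reward $r_\theta$ has parameter $\theta\in\mathbb R^d$. A meta-prior $\bar\theta$ is given, and $r_{\bar\theta}$ is bounded. Let $\pi_\theta$ be the entropy-regularized optimal policy for $r_\theta$.

In round $t=0,1,\dots$, the learner reports $(\theta_t,\pi_t)$ and then sees the expert's pair $z_t=(s_t^E,a_t^E)$. For $\lambda>0$ define
$$\ell(\theta;(s,a))=-\log\pi_\theta(a|s)+\tfrac\lambda2\|\theta-\bar\theta\|^2 .$$
The criterion of [1] is the expectation of
$$\mathrm{Reg}^{\rm LZ}(T)=\sum_{t<T}\Big\|\frac1{t+1}\sum_{i\le t}\gamma^i\nabla\ell(\theta_t;z_i)\Big\|^2 .$$

We normalize the weights. Let $p_t$ be a probability vector on $\{0,\dots,t\}$, and set
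$$F_t=\sum_{i\le t}p_t(i)\,\ell(\cdot\,;z_i),\qquad \mathrm{Reg}(T)=\sum_{t<T}\|\nabla F_t(\theta_t)\|^2 .$$
We require, for some $W\in\mathbb N\cup\{\infty\}$, that
$$\|p_t-p_{t-1}\|_1\le 2/n_t,\qquad n_t=\min\{t+1,W\}.\tag{1}$$
Three choices satisfy (1):

- **Discounted weights:** $p_t(i)\propto\gamma^i$, with $W=\infty$.
- **Uniform weights:** $p_t(i)=1/(t+1)$, with $W=\infty$.
- **Window weights:** $p_t$ is uniform on the last $n_t$ pairs.

Since $\sum_{i\le t}\gamma^i\le t+1$, discounted weights give $\mathrm{Reg}^{\rm LZ}(T)\le\mathrm{Reg}(T)$. Our upper bounds therefore apply to the criterion of [1]. The next proposition explains why we use the stricter one.

**Proposition 1.** *(a) Under Assumption 1 below, every bounded sequence $(\theta_t)$ has $\mathrm{Reg}^{\rm LZ}(T)=O(1)$.*

*(b) For every $\gamma\in(0,1)$, there is an instance with a linear reward and independent states on which MERIT-IRL, with the step sizes of [1, Theorem 1], has $E\,\mathrm{Reg}(T)=\Omega(T)$.*

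**Difficulties of obtaining bounded local regret.**

(i) The objective can change by a constant whenever $t$ doubles. The usual descent argument then pays a constant for each doubling.

(ii) A faster optimizer does not suffice by itself, because its iterates may cross regions where the gradient is large.

(iii) Accelerated methods take steps much longer than the target gradient norm. A lower-level error proportional to the step length would be too large.

## 4 Algorithm and Theoretical Analysis

We describe the algorithm, state its guarantees, and then give three implementations of its gradient computation.

### 4.1 The proposed algorithm

For a bounded function $U$ on $\mathcal S\times\mathcal A$, let $\pi^U(a|s)\propto e^{U(s,a)}$. Let $Q_{\theta,\pi}$ be the soft $Q$-function of $\pi$ and $Q_\theta$ the optimal one, so that $\pi_\theta=\pi^{Q_\theta}$. For bounded $f$, define
$$(\Gamma_\pi f)(s,a)=E^\pi\Big[\sum_{i\ge0}\gamma^if(S_i,A_i)\,\Big|\,S_0=s,A_0=a\Big]-E^\pi\Big[\sum_{i\ge0}\gamma^if(S_i,A_i)\,\Big|\,S_0=s\Big].$$

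A **query** at $(x,U)$ with weights $p$ returns
$$U^+=Q_{x,\pi^U},\qquad g=\lambda(x-\bar\theta)-\sum_ip(i)\,(\Gamma_{\pi^{U^+}}\nabla r_x)(z_i)+\zeta .\tag{2}$$
Here $\zeta$ is the error made in computing the sum, and $\zeta_t$ denotes its value in round $t$. The exact sum has norm at most $G=2H\bar C_r$, with $\bar C_r$ as in Assumption 1. We project any estimate of it onto the ball of radius $G$, which cannot increase $\|\zeta\|$.

**Algorithm 1 (Phased in-trajectory IRL)**

*Input:* step size $\alpha$, exponent $q\ge3$, caps $(K_t)$ with $K_0=1$, and $U$ with $\|U-Q_{\bar\theta}\|_\infty\le1/H$.

Set $c=\alpha G$ and $(x_0,U_{-1})=(\bar\theta,U)$. For phases $f=1,2,\dots$:

1. Let $t_f$ be the first round of the phase, and set $v_0=0$.
2. For $k=1,2,\dots$, using one round each:
   - Report by the rule below, and observe the new pair.
   - Query $(x_{k-1},U_{k-2})$ with weights $p_{t_f}$ to obtain $(U_{k-1},g_{k-1})$.
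   - Set $v_k=v_{k-1}-\alpha g_{k-1}$, $\;x_k=x_{k-1}+v_k$ and $m_k=\max_{i\le k}\|v_i\|$.
   - End the loop if $m_k>ck^{-q}$ or $k=K_{t_f}$.
3. Set $k_f=k$. Store as the candidate $(y_f,\bar U_f)$ the average of $(x_i,U_i)$ over $\lfloor (k-1)/2\rfloor\le i\le k-2$. If $k=1$, store $(x_0,U_0)$.
4. Choose $j\in\{1,\dots,k\}$ with $\|v_j\|=m_k$. Start the next phase from $(x_0,U_{-1})\leftarrow(x_j,U_{j-1})$.

*Reporting rule.* In round $0$, report $(\bar\theta,\pi^U)$. In round $t\ge1$, report $(y_f,\pi^{\bar U_f})$ for a finished phase $f$ attaining
$$\epsilon_t=\min_f\Big\{k_f^{-(q+1)}+\frac{t-t_f}{n_t}\Big\}.\tag{3}$$

The input $U$ does not depend on the trajectory. It can be computed with the meta-prior by soft value iteration.

**Policy update.** The map $U\mapsto U^+$ is the soft policy iteration step used in [1]. It squares the current error. The policy error is therefore quadratic in the step length, which resolves difficulty (iii).

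**Reward update.** Each phase runs an undamped heavy-ball method on a frozen objective. A short phase makes substantial descent, and a long phase produces a candidate with a small gradient. This tradeoff addresses difficulty (i).

**Discussion on the reporting rule.** The score (3) adds a candidate's accuracy to its age. An old candidate remains on display while the search crosses a steep region, which resolves difficulty (ii).

### 4.2 Theoretical analysis

**Assumption 1.** For all $(s,a)$, we have $\|\nabla r_\theta(s,a)\|\le\bar C_r$, and $\nabla r_\theta(s,a)$ is $\tilde C_r$-Lipschitz in $\theta$.

**Assumption 2 (Ergodicity).** The pairs $z_t$ form a Markov chain with kernel $\mathcal K$. There are a distribution $\mu$ and constants $C_M>0$, $\rho\in(0,1)$ such that $\sup_zd_{\rm TV}(\mathcal K^t(z,\cdot),\mu)\le C_M\rho^t$ for all $t\geq0$. Put $\tau=1+C_M/(1-\rho)$.

**Assumption 3.** For some $\nu\in(0,1]$ and all $(s,a)$, we have $\|\nabla^2r_\theta(s,a)-\nabla^2r_{\theta'}(s,a)\|\le\hat C_r\|\theta-\theta'\|^\nu$.

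Assumption 1 is that of [1]. Assumption 2 is the standard uniform form of their ergodicity condition, imposed on the expert only. Assumption 3 with $\nu=1$ follows from the third-derivative bound that [1, Assumption 3] uses to train the meta-prior. It holds for every linear reward. We never need Assumptions 2 and 3 together.

Below, $C$ denotes a constant that may change from line to line. It depends only on $\gamma,\lambda,\bar C_r,\tilde C_r$ and, when Assumption 3 is used, on $\hat C_r,\nu$. Define
$$B=H^3\bar C_r^2,\qquad D=2H^2\bar C_r,\qquad L=\lambda+2H\tilde C_r+2B,$$
$$\Lambda=2L+2H\hat C_r+2H^3\bar C_r(\tilde C_r+G^2)+6HGL .$$

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) We have $\nabla\log\pi_\theta=\Gamma_{\pi_\theta}\nabla r_\theta$, with norm at most $G$. Both $\nabla\ell(\theta;z)$ and $\nabla Q_\theta(z)$ are $L$-Lipschitz in $\theta$.*

*(b) For every bounded $U$,*
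$$\|Q_{\theta,\pi^U}-Q_\theta\|_\infty\le\tfrac H2\|U-Q_\theta\|_\infty^2,\qquad \|\Gamma_{\pi^U}\nabla r_\theta-\nabla\log\pi_\theta\|_\infty\le D\|U-Q_\theta\|_\infty .$$

*(c) Under Assumption 3, $\nabla^2\ell(\cdot\,;z)$ is $\nu$-Hölder with constant $\Lambda$.*

We use the step size given by
$$1/\alpha=4+L+2\Lambda+10D^2+34B^2+6G(1+D)\tag{4}$$
in one of two modes:

- **Accelerated mode** requires Assumption 3. It takes $q=1+2/\nu$ and $K_t=\lceil n_t^{1/(2q+1)}\rceil$.
- **Plain mode** takes $K_t\equiv1$ and $q=3$, and replaces $\Lambda$ by $0$ in (4).

**Lemma 2.** *Suppose Assumption 1 holds, and run either mode. Consider a phase of length $k$ with objective $F=F_{t_f}$ and errors $\|\zeta\|\le\sigma$. Put $m=m_k$ and $\delta_i=\|U_i-Q_{x_i}\|_\infty$. Let $\delta_+$ be the value of $\delta_0$ in the next phase.*

*(a) Whatever the errors, $\|x_i-\bar\theta\|\le4G/\lambda$ and $\delta_i\le1/(2H)$. Moreover, $2\delta_+^2\le\delta_0^2+16B^2m^2$.*

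*(b) The restart point satisfies*
$$F(x_j)+2\delta_+^2\le F(x_0)+2\delta_0^2-m^2+k^2\sigma^2.$$

*(c) The candidate satisfies*
$$\|\nabla F(y_f)\|\le Ck^{-(q+1)}+\sigma,\qquad \|\bar U_f-Q_{y_f}\|_\infty\le Ck^{-(q+1)}.$$

The main theorem controls both levels of the problem. Write
$$\mathrm{err}_t=\|\nabla F_t(\theta_t)\|+\|\log\pi_t-\log\pi_{\theta_t}\|_\infty .$$

**Theorem 1.** *Suppose Assumptions 1 and 3 hold. Run accelerated mode with $\|\zeta_t\|\le\sigma_t:=K_t^{-(q+1)}$, and let $\kappa=\nu/(5\nu+6)$. For every sequence $(z_t)$, all weights satisfying (1), and all $T$ and $t$,*
$$\mathrm{Reg}(T)\le\sum_{t<T}\mathrm{err}_t^2\le C\Big(1+\frac T{W^{1+\kappa}}\Big),\qquad \mathrm{err}_t\le C\,n_t^{-(1+\kappa)/3}.$$
*In particular, $\mathrm{Reg}(T)\le C$ for discounted and for uniform weights.*

For $\nu=1$, the two rates are $1+T/W^{12/11}$ and $n_t^{-4/11}$. The constant does not depend on $d$, on the size of the state-action space, or on any mixing property.

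The next theorem removes Assumption 3. Let
$$\mathcal V_T=\sum_{1\le t<T}\|p_t-p_{t-1}\|_1,\qquad \mathcal E_T=\sum_{t<T}\|\zeta_t\|^2.$$

**Theorem 2.** *Suppose Assumption 1 holds, and run plain mode.*

*(a) On every trajectory, $\mathrm{Reg}(T)\le C(1+\mathcal V_T+\mathcal E_T)$. Here $\mathcal V_T\le2H$ for discounted weights and $\mathcal V_T\le2\log T$ for uniform weights.*

*(b) Under Assumption 2 and with uniform weights, $E\,\mathrm{Reg}(T)\le C(\log(2d\tau)+E\,\mathcal E_T)$.*

To state the lower bound, call a learner *first-order* if it learns about the reward model only as follows: it chooses one $\theta$ per round and receives $r_\theta$ and $\nabla r_\theta$ at all pairs. It may be randomized, and it may know the dynamics and the whole trajectory.

**Proposition 2.** *For every $\lambda>0$ there are constants $\bar C_r,\tilde C_r$ with the following property. For every $T$ and every first-order learner, some finite MDP with $d=\mathrm{poly}(T)$ satisfies Assumption 1 and, with uniform weights,*
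$$E\,\mathrm{Reg}(T)\ge\tfrac34\lambda^2\lfloor\log_4T\rfloor .$$
*The instance satisfies Assumption 2 with $\tau=O(T)$.*

Thus Assumption 3 cannot be deleted from Theorem 1, and the order $\log(2d\tau)$ in Theorem 2(b) cannot be improved in general.

### 4.3 Implementing a query

**Vector evaluation.** Evaluating the policy on the vector reward $\nabla r_x$ gives (2) with $\zeta=0$. Both theorems apply directly.

**Scalar evaluation.** One evaluation gives $U^+$. With $\pi=\pi^{U^+}$, another $d+1$ evaluations give $Q_{x,\pi}$ and $Q_{x+\eta e_i,\pi}$ for $i\le d$. Their finite differences estimate the sum in (2). We spread these evaluations over $d+2$ rounds and keep the report fixed meanwhile.

**Rollouts.** Draw $i\sim p$ and a length $N$ with $\Pr(N=n)=(1-\gamma)\gamma^n$. Run $\pi^{U^+}$ for $N$ steps from $(s_i^E,a_i^E)$, and again from $s_i^E$. Then $H$ times the difference of the two final reward gradients is an unbiased estimate of the sum in (2), with norm at most $G$. In round $t$, average $N_t$ independent copies.

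**Corollary 1.** *(a) Let $W=\infty$. With one scalar soft policy evaluation per round and no rollouts:*

- *$\mathrm{Reg}(T)\le Cd$ under Assumptions 1 and 3;*
- *$\mathrm{Reg}(T)\le Cd$ under Assumption 1, for discounted weights;*
- *$E\,\mathrm{Reg}(T)\le Cd\log(2d\tau)$ under Assumptions 1 and 2, for uniform weights.*

*(b) With rollouts and $N_t=\lceil32G^2\sigma_t^{-2}\log(2n_t)\rceil$, the regret bound of Theorem 1 holds in expectation. With $N_t=\lceil(t+1)\log^2(t+2)\rceil$, Theorem 2 holds with $E\,\mathcal E_T\le C$.*

## 5 Conclusion

One update per observation is enough for bounded local regret in in-trajectory IRL, even when every observation has equal weight. Either Hessian continuity or an ergodic expert suffices. Without both, a logarithm is necessary for first-order learners, and it is attained.

## A Related works

**Accelerated non-convex optimization.** Undamped heavy-ball phases, averaged candidates, and the telescoping identity behind Lemma 2(b) come from Marumo and Takeda [9]. Restarting according to the movement of the iterates appears in Li and Lin [10]. Both papers treat a fixed objective with exact gradients. Lemma 2 adapts their approach to an inexact lower level and avoids function values.

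**Soft policy iteration.** Its quadratic convergence is known [11, 12], as is the KL identity in our proof [13]. Computing IRL gradients by policy evaluation goes back to [3].

**Distinction from online gradient methods.** Theorem 2(a) is a variation argument of the kind used in [6, 7]. Proposition 2 embeds the hard functions of [14] in IRL, in the spirit of [5, 6]. The main new steps are the use of quadratic policy tracking to accelerate a single loop, and the reporting rule (3) with its analysis in Appendix B.5.

## B Proof

### B.1 Notions

Translate so that $\bar\theta=0$. Write $(\pi f)(s)=\int f(s,a)\pi(a|s)\,da$ and $(PV)(s,a)=\int V(s')P(ds'|s,a)$. The soft Bellman equations are
$$Q_{\theta,\pi}=r_\theta+\gamma P\pi(Q_{\theta,\pi}-\log\pi),\qquad Q_\theta=r_\theta+\gamma PV_\theta,\qquad V_\theta=\log\int e^{Q_\theta}da .$$
Let $\mathcal R_\pi=(I-\gamma P\pi)^{-1}$, so that $\Gamma_\pi=\mathcal R_\pi-\pi\mathcal R_\pi$. In the supremum norm, $\|\mathcal R_\pi\|\le H$ and $\|\Gamma_\pi\|\le2H$. These bounds also hold for vector- and matrix-valued functions.

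In B.4–B.6 we subtract $\ell(0;z)$ from each loss, which changes no gradient. By Lemma 1(a), the losses and their gradients are then bounded by $C$ on $\mathcal X=\{\|x\|\le4G/\lambda\}$. For $x\in\mathcal X$,
$$\|\nabla F_t(x)-\nabla F_{t'}(x)\|\le G\|p_t-p_{t'}\|_1,\qquad |F_t(x)-F_{t'}(x)|\le C\|p_t-p_{t'}\|_1 .\tag{5}$$

### B.2 Proof of Proposition 1

(a) If $\|\theta_t\|\le R$ for all $t$, Lemma 1(a) bounds the $t$-th summand by $H^2(G+\lambda R)^2/(t+1)^2$.

(b) Take one action, independent uniform states in $\{-1,1\}$, and $r_\theta(s)=\theta s$. Then $\nabla F_t(\theta)=\lambda\theta$. Put $\lambda_t=\lambda H(1-\gamma^{t+1})$ and $X_t=\sum_{i=1}^t\gamma^is_i^E$.

Given the expert trajectory and $\theta_t$, the update direction of MERIT-IRL has mean $\lambda_t\theta_t-X_t$. Its step size is $1/(\lambda H\sqrt{t+1})$. Hence $\mu_t=E[\theta_t\mid\text{expert trajectory}]$ satisfies
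$$\mu_{t+1}=(1-\beta_t)\mu_t+\beta_tX_t/\lambda_t,\qquad\beta_t=(1-\gamma^{t+1})/\sqrt{t+1}.$$
Since $\beta_t\in(0,1]$ and $\sum\beta_t=\infty$, we get $\mu_t\to X_\infty/(\lambda H)$. Jensen's inequality and Fatou's lemma give $\liminf_t E(\lambda\theta_t)^2\ge EX_\infty^2/H^2>0$. ∎

### B.3 Proof of Lemma 1

The second derivative of $u\mapsto\log\int e^{U+u(U'-U)}da$ is a variance, and is at most $\|U-U'\|_\infty^2$. Taylor's formula and Pinsker's inequality give, at every state,
$$\mathrm{KL}(\pi^U\|\pi^{U'})\le\tfrac12\|U-U'\|_\infty^2,\qquad\|\pi^U-\pi^{U'}\|_1\le\|U-U'\|_\infty .\tag{6}$$
The identity $\mathcal R_\pi-\mathcal R_{\pi'}=\gamma\mathcal R_\pi P(\pi-\pi')\mathcal R_{\pi'}$ and the inequality $2\gamma H^2+H\le2H^2$ then give
$$\|\mathcal R_{\pi^U}-\mathcal R_{\pi^{U'}}\|\le\gamma H^2\|U-U'\|_\infty,\qquad\|\Gamma_{\pi^U}-\Gamma_{\pi^{U'}}\|\le2H^2\|U-U'\|_\infty .\tag{7}$$
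The soft Bellman operator is a $\gamma$-contraction, so
$$\|Q_\theta-Q_{\theta'}\|_\infty\le H\bar C_r\|\theta-\theta'\|.\tag{8}$$

For $\pi=\pi^U$ we have $\pi(Q_\theta-\log\pi)=V_\theta-\mathrm{KL}(\pi\|\pi_\theta)$. Subtracting the two Bellman equations gives
$$Q_\theta-Q_{\theta,\pi}=\gamma\mathcal R_\pi P\,\mathrm{KL}(\pi\|\pi_\theta).$$
With (6), this proves the first inequality of (b).

That inequality and (8) imply
$$Q_{\theta'}-Q_\theta=(Q_{\theta'}-Q_{\theta',\pi_\theta})+\mathcal R_{\pi_\theta}(r_{\theta'}-r_\theta)=\langle\mathcal R_{\pi_\theta}\nabla r_\theta,\theta'-\theta\rangle+O(\|\theta'-\theta\|^2),$$
uniformly in $(s,a)$. Thus $\nabla Q_\theta=\mathcal R_{\pi_\theta}\nabla r_\theta$ and $\nabla V_\theta=\pi_\theta\nabla Q_\theta$. It follows that $\xi_\theta:=\nabla\log\pi_\theta=\Gamma_{\pi_\theta}\nabla r_\theta$. The remaining claims of (a) and (b) follow from (7) and (8).

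For (c), the operator $\pi_\theta$ is differentiable in $\theta$, with derivative $f\mapsto\pi_\theta(f\xi_\theta^\top)$. So $\nabla Q_\theta$ is differentiable, and
$$\nabla^2V_\theta=\pi_\theta(\nabla^2Q_\theta+\xi_\theta\xi_\theta^\top),\qquad\nabla^2Q_\theta=\nabla^2r_\theta+\gamma P\nabla^2V_\theta .$$
Solving these equations gives
$$\nabla^2\log\pi_\theta=\Gamma_{\pi_\theta}(\nabla^2r_\theta+\xi_\theta\xi_\theta^\top)-\xi_\theta\xi_\theta^\top .$$
Over a distance $\Delta$, this expression changes by at most
$$2H\hat C_r\Delta^\nu+\big[2H^3\bar C_r(\tilde C_r+G^2)+6HGL\big]\Delta.$$
This is at most $\Lambda\Delta^\nu$ when $\Delta\le1$. When $\Delta>1$, use $\|\nabla^2\ell\|\le L$. ∎

### B.4 Proof of Lemma 2

If $k\ge2$, the phase did not end at step $k-1$, so
$$m_{k-1}\le c(k-1)^{-q}.\tag{9}$$
We set $m_0=0$. By (4), $\alpha\lambda\le1$ and $6c\le\min\{1,1/D\}$.

**Part (a).** Let $R=G/\lambda$, so that $c\le R$. Every query satisfies $\|g-\lambda x\|\le G$. Therefore $\|x-\alpha g\|\le\max\{\|x\|,R\}$, and a phase of length one stays in $\mathcal X$.

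If $k\ge2$, then $\|g_0\|=\|v_1\|/\alpha\le G$, so $\|x_0\|\le2R$. By (9), $\|x_i\|\le2R+c\le3R$ for $i<k$. Also $x_k=(x_{k-1}-\alpha g_{k-1})+v_{k-1}$ has norm at most $4R$. By induction over phases, all iterates lie in $\mathcal X$. Hence $\|g_i\|\le5G$ and $m\le6c$.

Suppose $\delta_{i-1}\le1/(2H)$. Lemma 1(b) and (8) give
$$\delta_i\le\tfrac H2(\delta_{i-1}+H\bar C_r\|v_i\|)^2\le\tfrac12\delta_{i-1}+B\|v_i\|^2\le\tfrac1{2H},$$
where the last step uses $B/D^2=1/(4H)$. The first query of the next phase is at $(x_j,U_{j-1})$, so $\delta_+$ satisfies the same recursion with $i=j$. The input condition gives $\delta_0\le1/(2H)$ in the first phase, so the bound holds throughout. Unrolling the recursion,
$$\delta_i\le2^{-i}\delta_0+2Bm_{k-1}^2\quad(i<k),\qquad\delta_+\le\tfrac12\delta_0+2Bm^2 .\tag{10}$$
Squaring the last inequality and using $m\le1$ completes (a).

**Part (b).** Let $e_i=g_i-\nabla F(x_i)$. By Lemma 1(b), $\|e_i\|\le D\delta_i+\sigma$. Using (10) and $km_{k-1}\le2c$,
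$$\sum_{i<k}\|e_i\|\le2D\delta_0+4BDc\,m+k\sigma .\tag{11}$$

For $1\le i<j$, we use the trapezoid inequality for a function with a Hölder Hessian [9, Lemma 3]:
$$F(x_i)-F(x_{i-1})\le\tfrac12\langle\nabla F(x_{i-1})+\nabla F(x_i),v_i\rangle+\Lambda\|v_i\|^{2+\nu}.$$
Plain mode has no such $i$. In accelerated mode, (9) and $q\nu\ge1$ show that the remainders sum to at most $\Lambda m^2$. For the last step, smoothness gives
$$F(x_j)-F(x_{j-1})\le\langle\nabla F(x_{j-1}),v_j\rangle+\tfrac L2m^2 .$$

Add these inequalities and substitute $\nabla F(x_i)=(v_i-v_{i+1})/\alpha-e_i$. The inner products of velocities telescope to
$$\tfrac1{2\alpha}\langle v_{j-1},v_j\rangle-\tfrac1\alpha m^2\le-\tfrac1{2\alpha}m^2 .$$
The terms containing $e_i$ total at most $2m\sum_{i<k}\|e_i\|$. By (11) and $c\le1/6$, this is at most
$$\delta_0^2+k^2\sigma^2+(1+5D^2+B^2)m^2 .$$
Adding the bound on $2\delta_+^2$ from (a) gives
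$$F(x_j)+2\delta_+^2\le F(x_0)+2\delta_0^2+k^2\sigma^2-\Big(\frac1{2\alpha}-\frac L2-\Lambda-1-5D^2-17B^2\Big)m^2 .$$
The bracket is at least $1$ by (4).

**Part (c).** The case $k=1$ follows from (a). Let $k\ge2$, put $h=\lfloor(k-1)/2\rfloor$, and write $\operatorname{avg}$ for the average over $h\le i\le k-2$. There are at least $(k-1)/2$ such indices, and their $g_i$ sum to $(v_h-v_{k-1})/\alpha$. For these indices, (9) and (10) give
$$\|\operatorname{avg}g_i\|\le Ck^{-(q+1)},\qquad\delta_i\le Ck^{-(q+1)},\qquad\|x_i-y_f\|\le Ck^{1-q}.$$

Expand $\nabla F(x_i)$ and $Q_{x_i}$ around $y_f$. The linear terms average to zero, so
$$\|\nabla F(y_f)-\operatorname{avg}\nabla F(x_i)\|\le Ck^{(1-q)(1+\nu)},\qquad\|Q_{y_f}-\operatorname{avg}Q_{x_i}\|_\infty\le Ck^{2-2q}.$$
We have $(q-1)(1+\nu)=q+1$ and $2q-2\ge q+1$. Together with $\|e_i\|\le D\delta_i+\sigma$, this proves (c). ∎

### B.5 Proof of Theorem 1

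Note that $\kappa=1/(3q+2)$. Hence
$$(q+1)\kappa=1-(2q+1)\kappa=(1+\kappa)/3.$$
Lemma 2 and the inequality $\|\log\pi^U-\log\pi^{U'}\|_\infty\le2\|U-U'\|_\infty$ give $\mathrm{err}_t\le C$, whatever the errors $\zeta_t$.

Fix a round $u$, and let $n=n_u$. Define the sets of rounds
$$I=\{t:u-n/8<t\le u\},\qquad J=\{t:u-n/2<t\le u\}.$$
On $J$ we have $n/2\le n_t\le n$.

**Claim 1.** *If $\|\zeta_t\|\le\sigma_t$ for all $t\in J$, then*
$$\max_{t\in I}\mathrm{err}_t\le Cn^{-(q+1)\kappa},\qquad\sum_{t\in I}\mathrm{err}_t^2\le Cn^{-\kappa}.$$

*Proof.* Let $K=K_u$ and $h=\lceil n^{(2q+1)\kappa}\rceil$. Then $K\le\lceil n^{1/7}\rceil$ and $n^{7/11}\le h\le\lceil n^{2/3}\rceil$. The claim is immediate for bounded $n$, so we may assume $4K\le h\le n/8$.

Every phase begun by round $u$ has length at most $K$. Let $\mathcal P$ be the set of phases whose rounds all lie in $J$. These phases are consecutive. Since $\sigma_t$ is nonincreasing, the errors in a phase $f\in\mathcal P$ are at most $\sigma_{t_f}\le k_f^{-(q+1)}$.

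**Step (i): the score bounds the error.** Let $t\in I$, and let $f$ attain (3).

If $t_f\notin J$, then $\epsilon_t\ge3/8$. Otherwise $f\in\mathcal P$, so Lemma 2(c) applies. By (1) and (5), the gradient changes by at most $C(t-t_f)/n$ between rounds $t_f$ and $t$. In both cases,
$$\mathrm{err}_t\le C\epsilon_t.\tag{12}$$

**Step (ii): short phases are few.** Let $\bar m_f$ be the final value of $m_k$ in phase $f$. Since $K_{t_f}^{2q+1}\ge n/2$,
$$\sum_{f\in\mathcal P}k_f^2\sigma_{t_f}^2\le\sum_{f\in\mathcal P}k_fK_{t_f}^{-(2q+1)}\le2 .\tag{13}$$

Sum Lemma 2(b) over $\mathcal P$. The function values telescope, apart from changes of the objective. By (1) and (5), those changes total at most $C|J|/n\le C$. Hence $\sum_{\mathcal P}\bar m_f^2\le C$.

A phase that ends below its cap has $\bar m_f>ck_f^{-q}$. A phase that reaches its cap has $k_f^{-2q}=k_fK_{t_f}^{-(2q+1)}$, which is covered by (13). Therefore
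$$\sum_{f\in\mathcal P}k_f^{-2q}\le C.\tag{14}$$

**Step (iii): every score is small.** Let $t\in I$. The phases contained in rounds $t-h,\dots,t-1$ belong to $\mathcal P$ and cover at least $h-2K\ge h/2$ rounds. If the longest has length $k$, then
$$h/2\le k^{2q+1}\sum_{f\in\mathcal P}k_f^{-2q}\le Ck^{2q+1}.$$
So $k\ge n^\kappa/C$. Using this phase in (3) gives
$$\epsilon_t\le Cn^{-(q+1)\kappa}+2h/n\le Cn^{-(q+1)\kappa}.\tag{15}$$

**Step (iv): a power below two has a bounded sum.** Let $\beta=(2q+1)/(q+1)$. For $t\in I$, let $f(t)$ be the phase containing round $t-K$. It begins after round $t-2K$ and finishes before round $t$. Thus $f(t)\in\mathcal P$ and
$$\epsilon_t\le k_{f(t)}^{-(q+1)}+4K/n.$$

A phase $f$ equals $f(t)$ for at most $k_f$ values of $t$. Also $(K/n)^\beta\le Cn^{-2q/(q+1)}\le C/n$. By (14),
$$\sum_{t\in I}\epsilon_t^\beta\le C\sum_{f\in\mathcal P}k_f\cdot k_f^{-(2q+1)}+C\le C.$$
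Since $2-\beta=1/(q+1)$, inequality (15) gives
$$\sum_{t\in I}\epsilon_t^2\le\Big(\max_{t\in I}\epsilon_t\Big)^{1/(q+1)}\sum_{t\in I}\epsilon_t^\beta\le Cn^{-\kappa}.$$
With (12) and (15), this proves the claim. ∎

Taking $u=t$ gives the pointwise bound of the theorem.

For the sum, partition $\{0,\dots,T-1\}$ into sets of the form $I$, working backwards from $u=T-1$. Each has at least $n/8$ elements, all with $n_t\le n$. So $n^{-\kappa}\le8\sum_{t\in I}n_t^{-1-\kappa}$, and
$$\sum_{t<T}\mathrm{err}_t^2\le C\sum_{t<T}n_t^{-1-\kappa}\le C\big(1+T/W^{1+\kappa}\big).\qquad∎$$

### B.6 Proof of Theorem 2

Each round is one phase. Let $x^{(t)}$ be its starting point and $\delta^{(t)}$ its value of $\delta_0$. Put $\bar m_t=\|x^{(t+1)}-x^{(t)}\|$ and $M=\sum_{t<T}\bar m_t^2$. For $t\geq1$, rule (3) reports $\theta_t=x^{(t-1)}$.

Summing Lemma 2(b) gives
$$M\le C+\mathcal E_T+X,\qquad X=\sum_{1\le t<T}(F_t-F_{t-1})(x^{(t)}).\tag{16}$$
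Lemma 2(a) gives $\sum_{t<T}(\delta^{(t)})^2\le C(1+M)$. Moreover,
$$\|\nabla F_t(x^{(t)})\|\le\bar m_t/\alpha+D\delta^{(t)}+\|\zeta_t\|.$$
With (5), these bounds imply
$$\mathrm{Reg}(T)\le C\Big(1+M+\mathcal E_T+\sum_{1\le t<T}\|p_t-p_{t-1}\|_1^2\Big).\tag{17}$$

**Part (a).** By (5), $X\le C\mathcal V_T$. The last sum in (17) is at most $2\mathcal V_T$. Finally, $\|p_t-p_{t-1}\|_1$ is at most $2\gamma^t$ for discounted weights and equals $2/(t+1)$ for uniform weights.

**Part (b).** For use in Corollary 1, let $F_t$ average the first $bt+1$ losses, for any integer $b\ge1$. The theorem is the case $b=1$. Now $\|p_t-p_{t-1}\|_1\le2/t$, so the last sum in (17) is bounded.

**Claim 2.** *Let $\bar F=E_{z\sim\mu}\ell(\cdot\,;z)$. Let $\hat F$ average the losses at $N$ consecutive deterministic times. Then*
$$E\sup_{\mathcal X}|\hat F-\bar F|\le C\min\{1,\tau\sqrt d\,N^{-1/4}\}.$$

*Proof.* We use the Poisson equation, as in [15]. Fix $x\in\mathcal X$, and put $f=\ell(x;\cdot)$ and $\psi=\sum_{t\ge0}(\mathcal K^tf-\mu f)$. Then $|\psi|\le C\tau$ and $f-\mu f=\psi-\mathcal K\psi$.

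So $N(\hat F-\bar F)(x)$ is a sum of $N$ martingale differences $\psi(z_{i+1})-\mathcal K\psi(z_i)$, plus a boundary term. Each is bounded by $C\tau$.

Take a $(4G/(\lambda N))$-net of $\mathcal X$ with at most $(3N)^d$ points. Azuma's inequality and a union bound show that the expected maximum over the net is at most $C\tau\sqrt{d\log(3N)/N}$. Passing from the net to $\mathcal X$ costs $C/N$. The bound $C$ holds because the losses are bounded. ∎

Starting from $j=0$, split the sum $X$ into consecutive blocks $(j,j+h]$ with $h=\lceil(j+1)^{1/3}\rceil$. An incomplete final block contributes at most $C$. By (5), a complete block contributes at most
$$(F_{j+h}-F_j)(x^{(j)})+\frac{2Gh}{j+1}\sum_{t=j}^{j+h-1}\bar m_t .\tag{18}$$

Within a block, $h/(j+1)\le C(t+1)^{-2/3}$. By the Cauchy–Schwarz inequality, the second terms of (18) total at most $C\sqrt M$.

Next, $F_{j+h}-F_j$ is a multiple of the difference between two averages, each of at least $h$ consecutive losses. The multiplier is at most $h/(j+h)$. Let $Y$ be the sum of $\sup_{\mathcal X}|F_{j+h}-F_j|$ over all complete blocks. Claim 2 gives
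$$EY\le C\sum_{t\ge1}t^{-1}\min\{1,\tau\sqrt d\,t^{-1/12}\}\le C\log(2d\tau).$$

By (16), $M\le C+\mathcal E_T+Y+C\sqrt M$. Hence $M\le C+2\mathcal E_T+2Y$. Substituting into (17) and taking expectations proves (b). ∎

### B.7 Proof of Proposition 2

We use the following result of [14, Sections 4–5]. There are absolute constants $c_1,c_2$ such that, for all $N$ and $d\ge c_1N^2\log(2N)$, there is a random smooth function $\phi:\mathbb R^d\to\mathbb R$ with two properties:

- We have $|\phi|\le12N$ and $\|\nabla\phi\|\le23\sqrt N$, and $\nabla\phi$ is $c_2$-Lipschitz.
- For every randomized algorithm querying values and gradients, with probability at least $1/2$ its first $N$ query points all satisfy $\|\nabla\phi(x)+x/5\|>1/2$.

The function $\phi$ is their randomly rotated hard instance with its term $\|x\|^2/10$ removed.

Let $J=\lfloor\log_4T\rfloor$. For $1\le j\le J$, draw independent functions $\phi_j$ with $N_j=2\cdot4^j$, in a common dimension $d=\mathrm{poly}(T)$. Set
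$$h_0=0,\qquad h_j(\theta)=\frac{5\lambda}{N_j}\phi_j(\sqrt{N_j}\,\theta).$$
Then $|h_j|\le60\lambda$ and $\|\nabla h_j\|\le115\lambda$, and $\nabla h_j$ is $5c_2\lambda$-Lipschitz. With $a=1+180\lambda$, define
$$f_t=\begin{cases}a+2h_j-h_{j-1},&4^{j-1}\le t<2\cdot4^{j-1},\\ a+h_j,&2\cdot4^{j-1}\le t<4^j,\end{cases}$$
and let $f_t=a$ for all other $t$. In every case $f_t\ge1$.

The MDP has states $0,\dots,T$ and actions $0,1$. Both actions move $s$ to $\min\{s+1,T\}$. The expert starts at state $0$ and always takes action $0$. Assumption 2 holds with $C_M=e$ and $\rho=e^{-1/T}$. Set
$$r_\theta(s,0)=0,\qquad r_\theta(s,1)=\log(e^{f_s(\theta)}-1).$$
The first two derivatives of $u\mapsto\log(e^u-1)$ are bounded on $[1,\infty)$. So Assumption 1 holds with constants depending only on $\lambda$.

Both actions have the same successor, so $-\log\pi_\theta(0|s)=f_s(\theta)$. By induction on $j$,
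$$F_t(\theta)=a+h_j(\theta)+\tfrac\lambda2\|\theta\|^2\qquad\text{for }2\cdot4^{j-1}\le t<4^j .$$
In these rounds, writing $x=\sqrt{N_j}\,\theta$, we have
$$\nabla F_t(\theta)=\frac{5\lambda}{\sqrt{N_j}}\big(\nabla\phi_j(x)+x/5\big).$$

Condition on all $\phi_i$ with $i\ne j$, and count reports as extra queries. The first $4^j$ rounds can be simulated with $N_j$ queries to $\phi_j$. So, with probability at least $1/2$, each of the $4^j/2$ rounds above has $\|\nabla F_t(\theta_t)\|^2>25\lambda^2/(4N_j)$.

Their expected contribution is at least $25\lambda^2/32\ge3\lambda^2/4$. Sum over $j$, and fix a realization of $(\phi_j)$ that attains at least the mean. ∎

### B.8 Proof of Corollary 1

(a) We have $Q_{x+\eta e_i,\pi}-Q_{x,\pi}=\mathcal R_\pi(r_{x+\eta e_i}-r_x)$, where $e_i$ is the $i$-th coordinate vector. Subtract the $\pi$-average over actions and divide by $\eta$. This gives $\Gamma_\pi\partial_ir_x$ up to an error $H\tilde C_r\eta$. Hence $\|\zeta\|\le\sqrt d\,H\tilde C_r\eta$. In query $j$, choose $\eta$ so that this is at most $\min\{\sigma_j,1/(j+1)\}$.

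Put $b=d+2$, and treat rounds $jb,\dots,(j+1)b-1$ as round $j$ of Algorithm 1, with weights $p_{jb}$. By (1),
$$\|p_{jb}-p_{(j-1)b}\|_1\le\frac6{j+1},\qquad\|p_t-p_{jb}\|_1\le\frac4{j+1}\quad\text{for }jb\le t<(j+1)b .$$

The proof of Theorem 1 uses (1) only up to an absolute factor. Grouping rounds does not increase the total variation of the weights, and Theorem 2(b) was proved for every $b$. So all three bounds apply to the grouped rounds.

By (5), the regret over the original rounds is at most $2b$ times the grouped regret, plus $Cb\sum_j(j+1)^{-2}$. This proves (a).

(b) The mean of $N$ independent centered vectors of norm at most $2G$ exceeds $\sigma$ in norm with probability at most $2e^{-N\sigma^2/(8G^2)}$ [16]. Conditioning on the past gives
$$\Pr(\|\zeta_t\|>\sigma_t)\le2(2n_t)^{-4}.$$
The hypothesis of Claim 1 therefore fails with probability at most $2n^{-3}$. Since $\mathrm{err}_t\le C$ always holds,
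$$E\sum_{t\in I}\mathrm{err}_t^2\le Cn^{-\kappa}+Cn^{-2}\le Cn^{-\kappa}.$$
Now sum as in B.5. For plain mode, $E\|\zeta_t\|^2\le G^2/N_t$, which is summable. ∎

## C Limitations

As in [1], soft policy evaluation is assumed exact. The finite differences in Corollary 1(a) would amplify evaluation errors. Our dimension-free bounds need vector evaluation or a growing number of rollouts, and we do not claim them for two rollouts per round. We do not know whether the exponent $\kappa$ is optimal. Local regret measures stationarity and does not establish that the expert's reward is identified. The paper reports no experiments.
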